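# Deriving exact convex robust counterparts without conjugates, for uncertainty sets built from tame univariate or smooth strongly convex functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorissen et al. (2014) solve a robust linear program without conjugate functions by reading the robust solution from a KKT vector of the optimistic dual. This requires a bounded dual with a Slater point, and it excludes integer variables. We show that conjugates can also be avoided in the *primal* problem. Suppose the uncertainty region is built from tame convex functions of one variable (a class that includes all formulas in powers, exponentials and logarithms) and from $C^3$ functions with positive definite Hessian on a polytope. Then the robust constraint is equivalent to a finite convex system that evaluates only these functions, their first derivatives and elementary functions. No Slater condition or boundedness is needed, and integer variables are allowed. Compact regions defined by real-analytic convex functions on $\mathbb R^n$ are covered too, if higher derivatives and maxima of polynomials may be used. We apply the result to the globalized robust counterpart and to a newsvendor problem with integer orders.

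## 1 Introduction

Robust Optimization asks for a decision that remains feasible for all data in an uncertainty region (Ben-Tal et al. 2009). To compute such a decision, the infinitely many constraints are replaced by a finite system, the robust counterpart (RC).

Three exact approaches are relevant here. The first dualizes each constraint by conic duality (Ben-Tal et al. 2009) or Fenchel duality (Ben-Tal et al. 2015). The result is convex and keeps the decision as a variable. However, it contains dual cones or conjugate functions, and evaluating a conjugate amounts to inverting a gradient.

The second approach, due to Gorissen et al. (2014), convexifies the optimistic dual of Beck and Ben-Tal (2009) and needs no conjugates. Their Theorem 1 states that if this dual is bounded and satisfies the Slater condition, then a KKT vector gives an optimal robust solution. They note two drawbacks: integer variables cannot be handled directly, and the solution is only as accurate as the multipliers. Gorissen and den Hertog (2015) extend the approach to nonlinear constraints, and Zhen et al. (2025) to unbounded regions and distributional uncertainty. In these works too, only the dual is free of the conjugates of the functions that define the region.

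The third approach uses Wolfe duality (Diehl et al. 2013). It keeps the decision as a variable and needs only gradients, but it is in general nonconvex.

We derive an RC that is primal, convex and free of conjugates at the same time. To our knowledge, no general result of this kind was available. The idea is that the Wolfe dual becomes convex once the tangent planes are suitably parametrized. Theorem 1 carries this out for regions built from tame convex functions of one variable and from $C^3$ functions with positive definite Hessian. For these regions it removes both hypotheses of the theorem of Gorissen et al. (2014), and both drawbacks. A less elementary RC covers real-analytic functions whose Hessian may be singular. For strongly convex $C^4$ functions on the whole space, Theorem 2 bounds the number of gradient evaluations independently of the dimension. We do not cover arbitrary closed convex functions.

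Some ingredients have precedents. Helton and Nie (2009) and Scheiderer (2021) assemble lifted descriptions of semialgebraic convex sets from local pieces. Bauschke and Borwein (2001) study when a Bregman distance is convex in its second argument, which is the property that we enforce. Taylor polynomials regularized by a power of the norm appear in Nesterov (2021). The Slater condition is removed by facial reduction (Borwein and Wolkowicz 1981).

Section 3 lists regions to which the method applies. Section 4 treats the globalized robust counterpart, and Section 5 gives a worked example.

## 2 A method for deriving an explicit primal Robust Counterpart

Consider the problem

$$\text{(R-LP)}\quad \max_{x\in\mathcal X}\{c^\top x:\ a_i^\top x\le b_i\quad\forall a_i\in\mathcal U_i\quad\forall i\in I\},$$

where $I$ is finite and $\mathcal X\subseteq\mathbb R^n$ is arbitrary. Gorissen et al. (2014) take a closed convex cone $\mathcal X=\mathcal K$ and compact regions $\mathcal U_i=\{a:f_{ik}(a)\le0\ \forall k\}$, and solve

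$$\text{(COD)}\quad\min_{y\ge0,\,v_i}\Big\{b^\top y:\ \sum_i v_i-c\in\mathcal K^*,\ \ y_if_{ik}(v_i/y_i)\le0\ \ \forall i,k\Big\}.$$

Here and below, perspectives are closed, so $0f(v/0)$ is the recession function of $f$.

This route fails without a regularity condition. Take $\mathcal K=\mathbb R^2$, $c=(1,0)$, $b=(0,1)$, let $\mathcal U_1$ be the unit disc centred at $(0,1)$, and let $\mathcal U_2=\{(1,0)\}$. Then (R-LP) has value 0 and (COD) has value 1.

We work on one constraint at a time and drop the index $i$:

$$a^\top x\le b\qquad\forall a\in\mathcal U.\tag{1}$$

For a closed proper convex function $\phi$, define the closed convex cones

$$C(\phi)=\{(u,r,s):s\ge0,\ s\phi(u/s)\le r\},$$

$$E(\phi)=\{(p,\lambda,q):\lambda\ge0,\ p^\top a-\lambda\phi(a)\le q\ \ \forall a\in\operatorname{dom}\phi\}.$$

The polar of $C(\phi)$ is $\{(p,-\lambda,-q):(p,\lambda,q)\in E(\phi)\}$. We consider regions of the form

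$$\mathcal U=\{\Pi\zeta:\zeta\in W\},\qquad W=\{\zeta:\ A\zeta\le\beta,\ \ L_j\zeta+l_j\in C(\phi_j)\ \ \forall j\in J\},\tag{2}$$

with matrices $\Pi,A,L_j$ and a finite set $J$. Through epigraph variables, (2) accommodates sums, maxima, perspectives and monotone compositions. We distinguish three types of closed proper convex functions $\phi$:

* **(T1)** $\phi$ is a tame function of one variable.
* **(T2)** $\phi$ equals $g$ on a polytope $B$ and $+\infty$ elsewhere, where $g$ is $C^3$ near $B$ and has a positive definite Hessian on $B$.
* **(T3)** $\phi$ equals $g$ on a polytope $B$ and $+\infty$ elsewhere, where $g$ is real-analytic near $B$ and strictly convex on $B$.

*Tame* means definable in an exponentially bounded o-minimal expansion of the real exponential field. Every function defined by finitely many cases from arithmetic, real powers, $\exp$, $\log$ and analytic functions on compact intervals is tame (van den Dries and Miller 1994). Kinks, flat pieces, infinite slopes and unbounded domains are allowed. We use two facts about a definable function of one variable (van den Dries and Miller 1996):

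* **(O1)** It is $C^2$ outside a finite set and has one-sided limits in $[-\infty,\infty]$. On a sufficiently small one-sided neighbourhood of any point, it and its second derivative each have constant sign (possibly zero).
* **(O2)** For large arguments it is bounded by some iterate $\exp_m$ of the exponential function. This is the meaning of "exponentially bounded".

A *formula* is a finite expression in variables, real constants, arithmetic operations, powers, $\max$, $\exp$, $\log$, and the given functions and their first derivatives. In particular, a formula cannot invert a derivative. An *explicit convex system* consists of finitely many linear constraints and finitely many inequalities that bound a closed convex function by a linear one. Each convex function is given by a formula on a product of intervals, simplices and balls (with limits taken on the boundary), or is the perspective of such a function.

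In an *extended* explicit convex system, formulas may also use higher derivatives and the maximum of a polynomial of fixed degree over a fixed simplex. That maximum is a semialgebraic function of the coefficients.

Fenchel duality describes $E(\phi)$ by $\lambda\phi^*(p/\lambda)\le q$. We describe it through the tangent planes

$$\ell_t(a)=\phi(t)+\nabla\phi(t)^\top(a-t).$$

The obstacle is that $-\ell_t(a)$ need not be convex in $t$. For $\phi(t)=t^4$ it equals $3t^4-4at^3$, which is strictly concave for $0<t<2a/3$. The substitution $t=\tau^{1/3}$ repairs this, but it inverts $\phi'$. The first lemma shows that for tame functions an inversion is never needed.

**Lemma 1** *If $\phi$ is of type (T1), then $E(\phi)$ is the projection of the solution set of an explicit convex system.*

**Proof.** If $\phi$ is affine on its domain, then $E=E(\phi)$ is polyhedral. Otherwise $C(\phi)\subset\mathbb R^3$ is pointed and has interior points, so the same holds for $E$. Let $\Omega$ be the interior of $\operatorname{dom}\phi$, and let $\Omega'$ be $\Omega$ without the finitely many points where $\phi$ is not $C^2$. For $t\in\Omega'$, the vector

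$$\gamma(t)=(\phi'(t),\ 1,\ t\phi'(t)-\phi(t))$$

lies on the boundary of $E$.

*Step 1: $E$ is generated by $\gamma(\Omega')$ and a finite set $V$.* Let $V$ consist of unit generators of the polyhedral cone $E\cap\{\lambda=0\}$ and the limits of $\gamma/\|\gamma\|$ at the endpoints of the components of $\Omega'$. These limits exist by (O1). Together with the vectors $\gamma/\|\gamma\|$, the set $V$ forms a compact subset of $E\setminus\{0\}$. Since $E$ is pointed, this subset generates a closed convex cone.

By polarity, it suffices to show that $(u,r,s)\in C(\phi)$ whenever $pu\le\lambda r+qs$ for all generators $(p,\lambda,q)$. The vector $(0,0,1)\in E$ gives $s\ge0$. Since $C(\phi)$ is closed, we may add a small positive multiple of some $(t,\phi(t),1)$ and rescale, so we assume $s=1$. The generators with $\lambda=0$ then give $u\in\operatorname{cl}\Omega$, and the vectors $\gamma(t)$ give $r\ge\ell_t(u)$. Fix $t_1\in\Omega'\setminus\{u\}$. For $t\in\Omega'$ between $u$ and $t_1$, monotonicity of $\phi'$ yields

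$$r\ge\ell_t(u)\ge\phi(t)+\phi'(t_1)(u-t).$$

Letting $t\to u$ gives $r\ge\phi(u)$, because $\phi$ is closed.

*Step 2: a local description.* Fix a point $t_0$ of the closure of $\Omega$ in $[-\infty,\infty]$, and a side from which $\Omega$ approaches it. Write $t=t_0\pm s$, or $t=\pm1/s$ if $t_0$ is infinite, with $s\downarrow0$. We construct a cone $E'\subseteq E$, described by an explicit convex system, that contains $\gamma(t)$ for all small $s>0$.

Let $e_1=\lim_{s\downarrow0}\gamma/\|\gamma\|$, which is a boundary point of $E$. Choose $e_2\in\operatorname{int}E$, and complete $e_1,e_2$ to a basis by a vector $e_0$. Write $\gamma=\gamma_0e_0+\gamma_1e_1+\gamma_2e_2$. Then $\gamma_1>0$ for small $s$, and $\xi=\gamma_0/\gamma_1\to0$. The function

$$h(z)=\min\{y:\ e_1+ze_0+ye_2\in E\}$$

is finite and convex on $\mathbb R$, since $e_2\in\operatorname{int}E$ and $-e_2\notin E$. Points with $y>h(z)$ are interior points of $E$. Hence $h(0)=0$ and $\gamma_2/\gamma_1=h(\xi)$.

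By (O1), $\xi$ has constant sign for small $s$. If $\xi=0$, take for $E'$ the ray through $e_1$. Otherwise assume $\xi>0$, replacing $e_0$ by $-e_0$ if necessary. Then $\gamma$ is a positive multiple of $e_0+g_1e_1+g_2e_2$, where

$$g_1(s)=\frac{\gamma_1}{\gamma_0}=\frac1\xi,\qquad g_2(s)=\frac{\gamma_2}{\gamma_0}=\frac{h(\xi)}{\xi}.$$

Both are formulas in $\phi$ and $\phi'$, being ratios of coordinates of $\gamma$. As $s\downarrow0$ we have $g_1\to\infty$. By convexity of $h$, we have $g_2\ge\nu$ and $g_2\to\nu$, where $\nu=h'(0+)$.

For a small fixed $s_0>0$, put

$$\omega(\tau)=\sup\{s\le s_0:\ g_2-\nu\le\tau^2\text{ on }(0,s]\}.$$

This function is definable and positive for $\tau>0$. Applying (O2) to $y\mapsto1/\omega(1/y)$ gives an $m$ such that $s(\tau)=1/\exp_m(1/\tau)<\omega(\tau)$ for small $\tau$. The formulas $G_k(\tau)=g_k(s(\tau))$ therefore satisfy

$$G_1(\tau)\to\infty,\qquad 0\le G_2(\tau)-\nu\le\tau^2\qquad(\tau\downarrow0).$$

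By (O1), each $G_k$ is convex or concave on some interval $(0,\delta]$. A concave function on a bounded interval is bounded above, so $G_1$ is convex. If $G_2$ is concave, then $(G_2(\tau)-\nu)/\tau$ is nonincreasing, nonnegative and tends to 0 as $\tau\downarrow0$, so $G_2$ is constant. Thus $G_2$ is convex in either case.

Put $G_1(0)=\infty$ and $G_2(0)=\nu$, and define

$$E'=\{\mu e_0+z_1e_1+z_2e_2:\ \exists\tau,\ \ 0\le\tau\le\delta\mu,\ \ \mu G_k(\tau/\mu)\le z_k\ \ (k=1,2)\}.\tag{3}$$

Every element of $E'$ is a nonnegative combination of $e_1$, $e_2$ and one vector $\gamma(t)$, so $E'\subseteq E$. Moreover, $E'$ contains $\gamma(t)$ for $0<s\le s(\delta)$.

*Step 3: assembling the pieces.* The closure of $\Omega$ in $[-\infty,\infty]$ is compact. So finitely many cones $E'$ contain $\gamma(t)$ for all but finitely many $t\in\Omega'$. Add the remaining vectors $\gamma(t)$ to $V$. By Step 1, $E$ is the sum of these cones and the cone generated by $V$. Forming the sum requires only linear constraints. ■

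In several variables we subdivide the domain instead.

**Lemma 2** *If $\phi$ is of type (T2), then $E(\phi)$ is the projection of the solution set of an explicit convex system. For type (T3), the same holds with an extended system.*

**Proof.** Cover $B$ by finitely many simplices $\Delta\subseteq B$ of diameter at most $\varepsilon$, with $\varepsilon$ chosen below. Then $E(\phi)$ is the intersection of the cones $E(\phi_\Delta)$, where $\phi_\Delta$ is the restriction of $\phi$ to $\Delta$. Let $\ell_t$ be the tangent plane of $g$ at $t$. Suppose that $m(t,a)$ is continuous on $\Delta\times\Delta$, is concave in $t$, and satisfies

$$\ell_t(a)\le m(t,a)\le g(a).\tag{4}$$

We claim that $(p,\lambda,q)\in E(\phi_\Delta)$ if and only if $\lambda\ge0$ and

$$\exists\tau\in\lambda\Delta:\qquad\max_{a\in\Delta}\{p^\top a-\lambda m(\tau/\lambda,a)\}\le q.\tag{5}$$

For $\lambda=0$ the perspective term is zero and the claim is immediate. Let $\lambda>0$. The second inequality in (4) shows that (5) is sufficient. Conversely, let $t$ maximize $p^\top a-\lambda g(a)$ on $\Delta$. By the first-order optimality condition, $t$ also maximizes $p^\top a-\lambda\ell_t(a)$, with the same value. The first inequality in (4) then gives (5) with $\tau=\lambda t$.

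The left-hand side of (5) is a maximum of functions that are convex in $(p,\lambda,\tau)$. It remains to construct $m$.

For type (T2), choose $\mu,M>0$ with $\nabla^2g\succeq\mu I$ and $\|\nabla^3g\|\le M$ on $B$. Take $\varepsilon=\mu/M$ and $m(t,a)=\ell_t(a)$. The Hessian of $-m$ in $t$ is

$$\nabla^2g(t)+\nabla^3g(t)[t-a]\succeq0.$$

Since $m$ is affine in $a$, (5) consists of one inequality for each vertex of $\Delta$.

For type (T3) we use the Łojasiewicz inequality (Bierstone and Milman 1988, Theorem 6.4): if $F_1,F_2$ are continuous subanalytic functions on a compact set and $F_2$ vanishes wherever $F_1$ does, then $|F_1|\ge c|F_2|^k$ for some $c,k>0$. By strict convexity, $g(a)-\ell_t(a)$ vanishes on $B\times B$ only for $a=t$. As $B$ is bounded, there are thus $\eta>0$ and an even integer $k\ge2$ with

$$g(a)-\ell_t(a)\ge2\eta\|a-t\|^k\qquad\forall a,t\in B.$$

Let $\pi_t$ be the Taylor polynomial of $g$ of degree $k$ at $t$. The derivative of $\pi_t(a)$ with respect to $t$, along a unit vector $e$, telescopes to

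$$\partial_e\pi_t(a)=\nabla^{k+1}g(t)[e,a-t,\dots,a-t]/k!.$$

Hence there is a $K>0$ such that, on $B\times B$,

$$|g(a)-\pi_t(a)|\le K\|a-t\|^{k+1},\qquad|\partial_e^2\pi_t(a)|\le K\|a-t\|^{k-1}.$$

Take $\varepsilon=\eta/K$ and $m(t,a)=\pi_t(a)-\eta\|a-t\|^k$, which is a polynomial in $a$. On $\Delta\times\Delta$ we have $g(a)-2\eta\|a-t\|^k\le m(t,a)\le g(a)$, which gives (4). Concavity in $t$ follows from

$$\partial_e^2m(t,a)\le\|a-t\|^{k-2}\,(K\|a-t\|-\eta k)\le0.\qquad■$$

We can now state the main result.

**Theorem 1** *Let $\mathcal U$ be nonempty and given by (2), with every $\phi_j$ of type (T1) or (T2). There is an explicit convex system $S$ in $(x,b)$ and auxiliary variables $w$, depending only on (2), such that (1) holds if and only if $(x,b,w)$ satisfies $S$ for some $w$. If type (T3) is allowed as well, the same holds with an extended system.*

*Consequently, if all $\mathcal U_i$ are of this form, then for every $\mathcal X$, $b$ and $c$ the problem*

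$$\text{(ER-LP)}\quad\max_{x\in\mathcal X,\,w_i}\{c^\top x:\ (x,b_i,w_i)\text{ satisfies }S_i\quad\forall i\in I\}$$

*has the same feasible $x$, the same value and the same optimal $x$ as (R-LP).*

**Proof.** Take $\bar\zeta\in\operatorname{ri}W$. Let $F_j$ be the face of $C(\phi_j)$ that contains $L_j\bar\zeta+l_j$ in its relative interior. This point also lies in the relative interior of $L_jW+l_j$, so $L_jW+l_j\subseteq F_j$ (Rockafellar 1970, Theorems 6.6 and 18.1). Replacing each $C(\phi_j)$ by $F_j$ therefore leaves $W$ unchanged.

We first show that each polar cone $F_j^\circ$ has a description of the required kind. For type (T1), either $F_j=C(\phi_j)$ and Lemma 1 applies, or $F_j$ has dimension at most two and is polyhedral.

For types (T2) and (T3), write $L_j\bar\zeta+l_j=(u,r,s)$. If $s=0$, then $u=0$ and $F_j$ is $\{0\}$ or a ray. If $s>0$ and $r=s\phi_j(u/s)$, then $F_j$ is a ray by strict convexity. Otherwise $F_j=C(\tilde\phi_j)$, where $\tilde\phi_j$ is the restriction of $\phi_j$ to the face of $B$ that contains $u/s$ in its relative interior. This restriction has the same type as $\phi_j$, so Lemma 2 applies.

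Let $S$ be the system

$$A^\top y+\sum_jL_j^\top w_j=\Pi^\top x,\qquad\beta^\top y-\sum_jl_j^\top w_j\le b,\qquad y\ge0,\qquad w_j\in F_j^\circ\ \ \forall j,\tag{6}$$

with these descriptions of $F_j^\circ$ inserted. If (6) holds and $\zeta\in W$, then

$$x^\top\Pi\zeta=y^\top A\zeta+\sum_jw_j^\top(L_j\zeta+l_j)-\sum_jl_j^\top w_j\le b.$$

Conversely, suppose that (1) holds. Consider maximizing $x^\top\Pi\zeta$ over free $\zeta$ and $z_j\in F_j$, subject to the affine constraints $A\zeta\le\beta$ and $z_j=L_j\zeta+l_j$. The value is finite and at most $b$, and $\bar\zeta$ gives a feasible point with all $z_j\in\operatorname{ri}F_j$. A convex program with finite value, affine constraints and a feasible point in the relative interior of its domain has a KKT vector (Rockafellar 1970, Theorem 28.2). So there are $y\ge0$ and $w_j$ with

$$x^\top\Pi\zeta+y^\top(\beta-A\zeta)+\sum_jw_j^\top(z_j-L_j\zeta-l_j)\le b\qquad\forall\zeta,\ \forall z_j\in F_j.$$

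This is equivalent to (6). ■

If some $\zeta\in W$ has $L_j\zeta+l_j\in\operatorname{ri}C(\phi_j)$ for all $j$, then $F_j=C(\phi_j)$ and no faces have to be determined. In the format of Gorissen et al. (2014), the theorem reads as follows.

**Corollary 1** *Let $\mathcal U=\{a:f_k(a)\le0\ \forall k\}$ be nonempty and compact, with finitely many closed convex $f_k$. Suppose each $f_k$ is a finite sum of functions of type (T1) composed with affine forms, or is $C^3$ with positive definite Hessian near $\mathcal U$. Then (1) has an explicit convex RC. If arbitrary real-analytic convex functions on $\mathbb R^n$ are allowed as well, then (1) has an extended explicit convex RC.*

**Proof.** Sums are handled by epigraph variables. A function of the second kind is restricted to a polytope between $\mathcal U$ and the given neighbourhood, which yields type (T2).

Let $f_k$ be real-analytic and convex on $\mathbb R^n$. If it is affine on a segment, then it is affine on the whole line, so the direction lies in its lineality space. Hence $f_k$ is a linear function plus a strictly convex analytic function of the component of $a$ orthogonal to that space. Restricting the latter to a large box yields type (T3). ■

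Each $j\in J$ contributes a block that depends only on $\phi_j$ and $F_j$. If the $\phi_j$ come from a fixed finite list, the number of variables and constraints in $S$ is therefore linear in that of (2). A single block from Lemma 2, however, can be exponentially large in the number of arguments of $\phi_j$. Under a global assumption, one convex inequality replaces the subdivision.

**Theorem 2** *Let $g:\mathbb R^d\to\mathbb R$ be $C^4$, with $\nabla g(0)=0$ and $\nabla^2g\succeq I$. Suppose that $\nabla^2g\preceq\kappa I$, $\|\nabla^3g\|\le M$ and $\|\nabla^4g\|\le M$ on the ball $\|a\|\le4$, where $M\ge1$. Let $\phi$ be the restriction of $g$ to a nonempty polytope $B=\{a:Da\le h\}$ on which $\|\nabla g\|\le1$. Define*

$$T_0(\tau)=0,\qquad T_{j+1}(\tau)=T_j(\tau)-\frac{\nabla g(T_j(\tau))-\tau}{\kappa},\qquad N=\lceil2\kappa\log(560\kappa M^2)\rceil,$$

*and put $T=T_N$, $P=\nabla g\circ T$ and $Q=T^\top P-g\circ T$. Then $(p,\lambda,q)\in E(\phi)$ if and only if there are $y\ge0$ and $\tau$ with $\|\tau\|\le2\lambda$ and*

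$$h^\top y+\lambda Q(\tau/\lambda)+\|p-D^\top y-\lambda P(\tau/\lambda)\|\le q.\tag{7}$$

*The terms with a factor $\lambda$ are zero at $\lambda=0$. The left-hand side of (7) is jointly convex on this domain.*

Norms are Euclidean, and derivatives carry the induced multilinear norm. Any strongly convex $C^4$ function on $\mathbb R^d$ can be normalized in this way by subtracting a linear function and rescaling.

**Proof.** We first show that $P$ is close to the identity in $C^2$. Let $\|\tau\|\le2$ and $\theta=1-1/\kappa$. The solution $t^*$ of $\nabla g(t^*)=\tau$ has $\|t^*\|\le2$. The iteration map fixes $t^*$ and is a $\theta$-contraction on the ball of radius 2 around $t^*$. Hence $\|T_j\|\le4$ for all $j$.

Let primes denote derivatives in $\tau$ along a unit vector $e$, and put $H_j=\nabla^2g(T_j)$. Then

$$T_{j+1}'=(I-H_j/\kappa)T_j'+e/\kappa,\qquad T_{j+1}''=(I-H_j/\kappa)T_j''-\nabla^3g(T_j)[T_j',T_j']/\kappa.$$

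By induction, $\|T_j'\|\le1$ and $\|T_j''\|\le M$. Put $r_j=\nabla g(T_j)-\tau=\kappa(T_j-T_{j+1})$. Between $T_j$ and $T_{j+1}$, both $\nabla^2g$ and $\nabla^3g$ change by at most $M\|r_j\|/\kappa$. Subtracting consecutive recursions gives

$$\begin{aligned}\|r_{j+1}\|&\le\theta\|r_j\|,\\ \|r_{j+1}'\|&\le\theta\|r_j'\|+M\|r_j\|/\kappa,\\ \|r_{j+1}''\|&\le\theta\|r_j''\|+\big(2M\|r_j'\|+(M^2+M)\|r_j\|\big)/\kappa.\end{aligned}$$

So $R_j=\|r_j''\|+4M\|r_j'\|+12M^2\|r_j\|$ satisfies $R_{j+1}\le(1-\frac1{2\kappa})R_j$. Since $R_0\le28M^2$, we obtain $R_N\le1/(20\kappa)$. As $P(\tau)=\tau+r_N(\tau)$, it follows that $\|P'\|\ge1/2$ and $\|P''\|\le1/(20\kappa)$.

For $\|a\|\le1$ we have $(Q-a^\top P)'=(T-a)^\top P'$. Using $P'=H_NT'$, we get

$$(Q-a^\top P)''=P'^\top H_N^{-1}P'+(T-a)^\top P''\ge\frac1{4\kappa}-\frac5{20\kappa}=0.$$

The left-hand side of (7) equals

$$h^\top y+\max_{\|a\|\le1}\big\{a^\top(p-D^\top y)+\lambda\,(Q-a^\top P)(\tau/\lambda)\big\},$$

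so it is convex. Every $a\in B$ satisfies $\|a\|\le\|\nabla g(a)\|\le1$, $y^\top Da\le h^\top y$ and $Q-a^\top P\ge-g(a)$. Therefore (7) implies $(p,\lambda,q)\in E(\phi)$.

Conversely, let $(p,\lambda,q)\in E(\phi)$, and let $t$ maximize $p^\top a-\lambda g(a)$ on $B$. There is a $y\ge0$ with $p-\lambda\nabla g(t)=D^\top y$ and $h^\top y=y^\top Dt$. The map $\sigma\mapsto\nabla g(t)-r_N(\sigma)$ is a contraction of the ball $\|\sigma\|\le2$ into itself. Its fixed point satisfies $P(\sigma)=\nabla g(t)$, so $T(\sigma)=t$. For $\tau=\lambda\sigma$, the left-hand side of (7) equals $p^\top t-\lambda g(t)\le q$. ■

The map $T$ only approximates the inverse of $\nabla g$. Nevertheless (7) is exact, because the variable $\tau$ absorbs the error.

The advantage of (ER-LP) over (COD) is that $x$ is a variable. Integrality constraints can be imposed directly, which gives a mixed-integer convex program when the other constraints in $\mathcal X$ are convex. Also, every feasible point of (ER-LP) yields a robust feasible $x$, whether or not the solver has converged.

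The method also has limitations. It needs derivatives, and functions of the listed types. Lemma 1 does not bound the number of pieces for a given $\phi$, and the pieces and faces have to be found before solving. The extended systems are mainly of theoretical interest. We make no claim about running time.

## 3 Uncertainty regions with an explicit primal counterpart

Theorem 1 applies to the following families, for which Gorissen et al. (2014, Section 3) use the dual.

1. **Divergence regions.** The constraint $\sum_s\hat p_s\phi(p_s/\hat p_s)\le\rho$ is of the form (2) for every $\phi$ of type (T1). The same block serves all scenarios $s$, so the RC grows linearly with their number.

2. **Bregman regions.** Generators that are sums of functions of type (T1) are covered, as are generators of type (T2). An example of the latter is $g(a)=\log\int e^{a^\top\xi}\,d\nu(\xi)$, restricted to a polytope, where $\nu$ is a probability measure whose support is compact and not contained in a hyperplane. The RC evaluates $g$ and $\nabla g$, but not the Cramér transform $g^*$.

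3. **Products of uncertain parameters.** Factor models and uncertain Markov chains lead to constraints $\zeta_jg(v_j/\zeta_j)\le0$, that is, $(v_j,0,\zeta_j)\in C(g)$. These regions are covered when their defining functions are of the listed types.

4. **Nonlinear coefficients.** Coefficients $a_j+h_j(a_j)$, with $h_j$ convex and $|a_j|\le1$, lead to constraints $h_j(a_j)\le d_j$ together with linear ones. They are covered for all $h_j$ of type (T1) that are finite on $[-1,1]$.

For specific functions, a single piece can suffice.

**Lemma 3** *Let $\phi$ be closed and convex, with $(0,\infty)\subseteq\operatorname{dom}\phi\subseteq[0,\infty)$. Suppose $\phi$ is $C^2$ on $(0,\infty)$, $\phi'$ maps this interval onto $\mathbb R$, $t\phi''(t)$ is nonincreasing and $t^2\phi''(t)$ is nondecreasing. Then $P(\tau)=\phi'(e^\tau)$ is concave, $Q(\tau)=e^\tau\phi'(e^\tau)-\phi(e^\tau)$ is convex, and*

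$$E(\phi)=\{(p,\lambda,q):\ \lambda\ge0,\ \exists\tau,\ \ p\le\lambda P(\tau/\lambda),\ \ \lambda Q(\tau/\lambda)\le q\}.$$

**Proof.** With $t=e^\tau$ we have $P'(\tau)=t\phi''(t)$ and $Q'(\tau)=t^2\phi''(t)$, which gives concavity and convexity.

A solution of the system with $\lambda>0$ lies in $E(\phi)$, since $Pa-\phi(a)\le Q$ and $a\ge0$ on $\operatorname{dom}\phi$. By convexity, solutions with $\lambda=0$ are limits of such solutions, and $E(\phi)$ is closed.

Conversely, let $(p,\lambda,q)\in E(\phi)$. If $\lambda>0$, choose $t$ with $\phi'(t)=p/\lambda$ and put $\tau=\lambda\log t$. Then $\lambda Q(\tau/\lambda)=pt-\lambda\phi(t)\le q$. If $\lambda=0$, then $p\le0\le q$, and $\tau=0$ is feasible. ■

Lemma 3 applies to $\phi=\log\Gamma$, whose conjugate involves the inverse of the digamma function $\psi=\phi'$. Indeed, $\psi$ maps $(0,\infty)$ onto $\mathbb R$, and the classical formula $\psi'(t)=\int_0^\infty ue^{-tu}(1-e^{-u})^{-1}du$ gives

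$$t\psi'(t)=\int_0^\infty\frac{v/t}{1-e^{-v/t}}\,e^{-v}dv,\qquad t^2\psi'(t)=\int_0^\infty\frac{v}{1-e^{-v/t}}\,e^{-v}dv.$$

The first integrand decreases in $t$, and the second increases.

## 4 Globalized Robust Counterpart

The globalized robust counterpart of Ben-Tal et al. (2006) permits a controlled violation outside a nonempty normal range $\mathcal U'\subseteq\mathcal U$. In the version of Gorissen et al. (2014), it reads

$$a^\top x\le b+\inf_{a'\in\mathcal U'}h(a,a')\qquad\forall a\in\mathcal U,\tag{8}$$

where $h\ge0$ is jointly convex and $h(a',a')=0$ on $\mathcal U'$.

**Corollary 2** *Suppose that $\mathcal U$, $\mathcal U'$ and the epigraph of $h$ are of the form (2), with functions of type (T1) or (T2). Then (8) has an explicit convex RC.*

**Proof.** As Gorissen et al. (2014) observe, (8) holds if and only if $a^\top x-d\le b$ for all $(a,d)$ in

$$\{(a,d):\ a\in\mathcal U,\ \exists a'\in\mathcal U',\ h(a,a')\le d\}.$$

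This set is nonempty, and combining the three descriptions puts it in the form (2). Theorem 1 does not require a bounded region, so it applies with decision vector $(x,-1)$. ■

This includes $h(a,a')=\sum_sa_s\phi(a_s'/a_s)$ for every nonnegative $\phi$ of type (T1) with $\phi(1)=0$, on regions in the nonnegative orthant. Its epigraph is given by $(a_s',r_s,a_s)\in C(\phi)$ and $\sum_sr_s\le d$.

## 5 Multi-item newsvendor example with integer orders

We take the newsvendor model of Gorissen et al. (2014, Section 5) and require the order quantities $x_i$ to be integer. Item $i$ has unit cost $c_i$, price $v_i$, salvage value $r_i$ and shortage penalty $l_i$. In scenario $s$, its demand is $d_{is}$ and its profit $u_{is}$ satisfies

$$u_{is}+(c_i-r_i)x_i\le d_{is}(v_i-r_i),\qquad u_{is}+(c_i-v_i-l_i)x_i\le-d_{is}l_i.\tag{9}$$

With a target $\gamma$ for the expected profit, the problem is

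$$\text{(R-NV)}\quad\min_{x_i\in\mathbb Z_+,\,u}\Big\{\sum_ic_ix_i:\ (9),\ \ \sum_{i,s}p_{is}u_{is}\ge\gamma\quad\forall(p_i)_i\in\prod_i\mathcal U_i\Big\}.$$

The original model uses the Matusita function $|1-t^\alpha|^{1/\alpha}$. It is of type (T1), but its derivative $\operatorname{sign}(t-1)|t^{-\alpha}-1|^{(1-\alpha)/\alpha}$ can be inverted by hand. We therefore use the Bregman distance generated by $\log\Gamma$. For positive probability vectors $\hat p_i$ and numbers $N,\rho>0$, put $\psi_{is}=\psi(N\hat p_{is})$ and

$$\mathcal U_i=\Big\{p>0:\ \sum_sp_s=1,\ \ \sum_s\Big[\log\frac{\Gamma(Np_s)}{\Gamma(N\hat p_{is})}-N\psi_{is}(p_s-\hat p_{is})\Big]\le\rho\Big\}.$$

The last sum is the Kullback–Leibler divergence between the Dirichlet distributions with parameters $N\hat p_i$ and $Np$.

In the variables $a_{is}=Np_{is}$, the region is given by

$$\sum_sa_{is}=N,\qquad\sum_s[\log\Gamma(a_{is})-\psi_{is}a_{is}]\le\rho_i,$$

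where $\rho_i=\rho+\sum_s[\log\Gamma(N\hat p_{is})-N\psi_{is}\hat p_{is}]$. The point $N\hat p_i$ satisfies the inequality strictly, so no faces are needed. Let $\eta_i$ and $\lambda_i$ be the multipliers of these two constraints. System (6) and Lemma 3 give

$$\begin{aligned}\text{(ER-NV)}\quad\min_{x_i\in\mathbb Z_+,\ \lambda\ge0,\ u,\eta,\tau}\quad&\sum_ic_ix_i\\ \text{s.t.}\quad&\sum_i\Big[N\eta_i+\rho_i\lambda_i+\sum_s\lambda_iQ(\tau_{is}/\lambda_i)\Big]\le-N\gamma\\ &\lambda_i\psi_{is}-u_{is}-\eta_i\le\lambda_iP(\tau_{is}/\lambda_i)\qquad\forall i,s\\ &(9)\qquad\forall i,s,\end{aligned}$$

with $P(\tau)=\psi(e^\tau)$ and $Q(\tau)=e^\tau\psi(e^\tau)-\log\Gamma(e^\tau)$.

Problem (ER-NV) is a mixed-integer convex program with exactly the same feasible and optimal order quantities as (R-NV). Its only nonelementary functions are $\log\Gamma$ and $\psi$. The Fenchel counterpart would contain $\psi^{-1}$, and (COD) would solve only the continuous relaxation.

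## References

H. H. Bauschke and J. M. Borwein. Joint and separate convexity of the Bregman distance. *Studies in Computational Mathematics*, 8:23–36, 2001.

A. Beck and A. Ben-Tal. Duality in robust optimization: primal worst equals dual best. *Operations Research Letters*, 37(1):1–6, 2009.

A. Ben-Tal, S. Boyd, and A. Nemirovski. Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems. *Mathematical Programming*, 107(1):63–89, 2006.

A. Ben-Tal, L. El Ghaoui, and A. Nemirovski. *Robust Optimization*. Princeton University Press, 2009.

A. Ben-Tal, D. den Hertog, and J.-Ph. Vial. Deriving robust counterparts of nonlinear uncertain inequalities. *Mathematical Programming*, 149(1–2):265–299, 2015.

E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.

J. M. Borwein and H. Wolkowicz. Facial reduction for a cone-convex programming problem. *Journal of the Australian Mathematical Society*, 30:369–380, 1981.

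M. Diehl, B. Houska, O. Stein, and P. Steuermann. A lifting method for generalized semi-infinite programs based on lower level Wolfe duality. *Computational Optimization and Applications*, 54:189–210, 2013.

L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85:19–56, 1994.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2):497–540, 1996.

B. L. Gorissen, H. Blanc, D. den Hertog, and A. Ben-Tal. Deriving robust and globalized robust solutions of uncertain linear programs with general convex uncertainty sets. *Operations Research*, 62(3):672–679, 2014.

B. L. Gorissen and D. den Hertog. Robust nonlinear optimization via the dual. *Optimization Online*, 2015.

J. W. Helton and J. Nie. Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. *SIAM Journal on Optimization*, 20(2):759–791, 2009.

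Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Mathematical Programming*, 186:157–183, 2021.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

C. Scheiderer. Second-order cone representation for convex sets in the plane. *SIAM Journal on Applied Algebra and Geometry*, 5(1):114–139, 2021.

J. Zhen, D. Kuhn, and W. Wiesemann. A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle. *Operations Research*, 73(2):862–878, 2025.
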